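# Limits of adaptive basis selection for cubic smoothing spline analysis of variance models

Claude

*Autonomous unpublished manuscript*

## Summary

Smoothing splines are often computed from basis functions centred at $q$ of the $n$ observations, and the responses may be used to choose them. We study how much this can gain in cubic spline analysis of variance models that contain all main effects. The kernel and the number $d$ of predictors are fixed, and the design density is bounded above and below. Sizes are stated up to an arbitrarily small power of $n$ and must not exceed $n$. For every square-integrable regression function and $d\geqslant2$, a uniform sample of size $q^{8/7}(n/q)^{1/d}$ approximates as well as any independent sampling rule of expected size $q$. For $d\geqslant3$, a uniform sample of size $q^{8/7}(n/q)^{2/d}$ approximates as well as the best of all subsets of size $q$. For polynomially growing $q\leqslant n^{2/9}$, the first size cannot be reduced in the full tensor-product model, nor the second in the additive model. We also find the exact exponent for the number of basis functions that response slicing needs to capture a tall, narrow peak in the full tensor-product model with Gaussian errors.

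*Some key words*: Adaptive basis sampling; Best subset selection; Inverse inequality; Nyström method; Random hypergraph; Tensor-product spline.

## 1. Introduction

Suppose that
$$
y_i=\eta(x_i)+\epsilon_i\qquad(i=1,\ldots,n),
$$
where the $x_i=(x_{i1},\ldots,x_{id})$ are independent draws from a density $f_X$ on $\mathcal X=[0,1]^d$. The errors are independent and identically distributed, are independent of the predictors, and have mean zero and variance $\sigma^2$. A smoothing spline minimizes
$$
\frac1n\sum_{i=1}^n\{y_i-g(x_i)\}^2+\lambda J(g)\tag{1}
$$
over a reproducing kernel Hilbert space, where $J$ is a roughness penalty. The solution has one basis function for each observation. Keeping only $q$ of them lowers the cost of direct computation from $O(n^3)$ to $O(nq^2)$.

Gu & Kim (2002) chose the basis functions uniformly at random. Ma et al. (2015) sampled within slices of the response and found empirically that peaks and jumps were recovered better. Their theory gives the adaptive estimator the same guarantee as the uniform one, and leaves open how much the responses can help. The question applies equally to importance sampling, to the stepwise selection of Luo & Wahba (1997) and to exhaustive search.

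Later work sharpened the guarantees for rules that ignore the responses (Bach, 2013; Rudi et al., 2015; Meng et al., 2020), and gave lower bounds for specially constructed kernels (Cesa-Bianchi et al., 2015). In approximation theory, centres adapted to the target are known to improve convergence rates (Makovoz, 1996; DeVore & Ron, 2010; Siegel & Xu, 2022; Wenzel et al., 2023). These are upper bounds on the error, with the centres free to lie anywhere. Inverse theorems for kernel approximation (Narcowich et al., 2006; Wenzel, 2026) rely on separation of the centres. We know of no earlier result that bounds, function by function, the advantage of the best data-centred spline basis over a random one.

In this paper we obtain such a bound for cubic spline analysis of variance models, including the tensor-product model in the application of Ma et al. (2015). Under the conditions of § 4·1, and up to arbitrarily small powers of $n$, a set of $q$ adaptively chosen basis functions is worth at most
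$$
q^{8/7}(n/q)^{1/d}\qquad\text{or}\qquad q^{8/7}(n/q)^{2/d}\tag{2}
$$
uniformly chosen ones, whenever these numbers are below $n$. The first expression applies to independent sampling rules with $d\geqslant2$, and the second to arbitrary selection with $d\geqslant3$. No smoothness of $\eta$ is assumed, and the rule may know $\eta$. Over a range of $q$ that includes the customary order $n^{2/9}$, the first bound is attained in the full tensor-product model and the second in the additive model.

Adaptation can therefore save a power of $n$, and in additive models search can beat every sampling rule by a further power. As $d$ increases, however, both expressions in (2) approach $q^{8/7}$. The main tool is an inverse inequality that bounds the coefficients of a data-centred approximation by its error. All proofs are in the Appendix.

## 2. Cubic spline models and reduced bases

Let $k_1,k_2,k_4$ be the scaled Bernoulli polynomials, and on $[0,1]^2$ put
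$$
\rho_0(s,t)=1,\qquad \rho_1(s,t)=k_1(s)k_1(t),\qquad \rho_2(s,t)=k_2(s)k_2(t)-k_4(|s-t|).
$$
These kernels give an orthogonal decomposition of the Sobolev space $H^2[0,1]$ under the squared norm $(\int h)^2+(\int h')^2+\int(h'')^2$; see Gu (2013, Ch. 2). A cubic spline analysis of variance model has kernel
$$
R_J(z,x)=\sum_\beta\theta_\beta\prod_{l=1}^d\rho_{\beta_l}(z_{\langle l\rangle},x_{\langle l\rangle}),\qquad\theta_\beta\geqslant0,
$$
where $\beta$ ranges over the elements of $\{0,1,2\}^d$ with at least one entry equal to 2. Its reproducing kernel Hilbert space is $\mathcal H_J$, with squared norm $J$. The unpenalized space $\mathcal N_J$ is spanned by the constant and any chosen products $\prod_{l\in I}k_1(x_{\langle l\rangle})$, and $\mathcal H=\mathcal N_J\oplus\mathcal H_J$.

Write $\theta_l$ for the weight of the $l$th main effect, that is, of the term with $\beta_l=2$ and all other entries zero. The model is additive if no other weight is positive. We call it a full tensor-product model if also $\theta_*=\theta_{(2,\ldots,2)}>0$.

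For $S\subseteq\{1,\ldots,n\}$, the effective model space $\mathcal H_S$ consists of the functions
$$
g=\xi+\sum_{i\in S}c_iR_J(x_i,\cdot),\qquad\xi\in\mathcal N_J.\tag{3}
$$
Let $\hat\eta_S$ minimize (1) over $\mathcal H_S$. Put $\|h\|^2=\int h^2f_X$, with inner product $\langle\cdot,\cdot\rangle$, and
$$
D_S(\eta)=\min_{g\in\mathcal H_S}\|g-\eta\|.
$$
Every estimator built on $S$ has error at least $D_S(\eta)$, however its coefficients are fitted.

## 3. Choice of basis functions

### 3·1. Sampling rules

A sampling rule is a measurable function $\pi:\mathcal X\times\mathbb R\to[0,1]$. It retains the set
$$
S^\pi=\{i:u_i\leqslant\pi(x_i,y_i)\},
$$
where the $u_i$ are independent uniform variables, independent of the data. Let $q,M\geqslant1$ and $qM\leqslant n$. We say that the rule has size $q$ and concentration $M$ if
$$
nE\{\pi(x_1,y_1)\}\leqslant q,\qquad nE\{\pi(x_1,y_1)\mid x_1\}\leqslant qM.
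$$
Thus $M$ bounds the factor by which any region is oversampled. Every rule of size $q$ has concentration $n/q$.

The function $\pi$ may depend on $n$, on $\eta$ and, by conditioning, on an independent pilot sample. Response slicing with a fixed number of predetermined slices and growing allocations is covered, since its output lies inside such a set $S^\pi$ with probability tending to one; see § A·6.

### 3·2. Unrestricted selection

A search may compare observations with one another, which a sampling rule cannot do. To cover all searches we also allow arbitrary subsets. Each of the following cases specifies the admissible sets $S$ and a number $\Lambda$, called the resolution.

*Case* 1. Here $d\geqslant2$, the admissible sets are the subsets of $S^\pi$ for a rule of size $q$ and concentration $M$, and $\Lambda=q^{8/7}M^{1/d}$.

*Case* 2. Here $d\geqslant3$ and $1\leqslant q\leqslant n$, every set with $|S|\leqslant q$ is admissible, and $\Lambda=q^{8/7}(n/q)^{2/d}$.

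In both cases, $D(\eta)$ denotes the minimum of $D_S(\eta)$ over the admissible sets.

## 4. Comparison with uniform sampling

### 4·1. Regularity conditions

The following conditions are in force throughout.

*Condition* 1. For a constant $A$, we have $A^{-1}\leqslant f_X\leqslant A$.

*Condition* 2. The dimension $d$ and the weights $\theta_\beta$ are fixed, and $\theta_1,\ldots,\theta_d>0$.

The function $\eta$ is any nonrandom element of $L_2(\mathcal X)$. It may vary with $n$, as may $\sigma$, $q$, $M$ and $\pi$. An event holds with high probability if its probability tends to one as $n\to\infty$. The number $\delta>0$ is arbitrary but fixed.

### 4·2. Bounds on the gain from adaptation

We begin with the inverse inequality. Write $\|c\|_1=\sum_i|c_i|$.

**Theorem 1.** *Assume Conditions 1 and 2, and Case 1 or 2. With high probability, every function (3) with admissible $S$ satisfies*
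$$
\|c\|_1\leqslant n^\delta\Lambda^{7/2}\|g-\eta\|.
$$

A classical Bernstein inequality would have $\|g\|$ on the right. The presence of the error $\|g-\eta\|$ permits a comparison for each individual $\eta$, which is our main result.

**Theorem 2.** *Assume Conditions 1 and 2, and Case 1 or 2. Let $U$ be a simple random sample of $N$ indices, drawn independently of the data, where $n^\delta\Lambda\leqslant N\leqslant n$. Then, with high probability,*
$$
D_U(\eta)\leqslant\{1+o(1)\}D(\eta).\tag{4}
$$
*Moreover, with $\lambda=(n^{\delta/2}\Lambda)^{-4}$,*
$$
\|\hat\eta_U-\eta\|\leqslant\{1+o_p(1)\}D(\eta)+o_p(1)\,\sigma(N/n)^{1/2}.\tag{5}
$$

The left side of (5) is the error of an ordinary uniformly sampled smoothing spline, whose penalty parameter does not depend on $\eta$. On the right, $D(\eta)$ is the error of an oracle that chooses both the admissible set and the coefficients. The last term is the price of fitting the larger basis to noisy data.

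The following consequence explains the term resolution. It does not require $\Lambda\leqslant n$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\eta\neq0$ vanishes outside a set of volume $v$, where $v\Lambda\leqslant n^{-\delta}$. Then $D(\eta)/\|\eta\|\to1$ in probability.*

### 4·3. Attainment of the bounds

Fix a continuous function $\zeta$ on $\mathbb R^d$ that is positive on $(0,1)^d$ and zero elsewhere. A peak of volume $v$, height $H>0$ and position $z$ is
$$
\eta(x)=H\zeta\{(x-z)/v^{1/d}\},\qquad z+[0,v^{1/d}]^d\subseteq\mathcal X.\tag{6}
$$

**Theorem 3.** *Assume Conditions 1 and 2 for a full tensor-product model with $d\geqslant2$. Let $\eta$ be the peak (6) with $v\to0$. Suppose that $q\geqslant n^\delta$, $1/v\leqslant M\leqslant n/q$ and $vq^{8/7}M^{1/d}\geqslant n^\delta$. For each $\varepsilon>0$ there is a sampling rule of size $q$ and concentration $M$ such that $D_{S^\pi}(\eta)\leqslant\varepsilon\|\eta\|$ with high probability.*

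For unrestricted selection we use a ridge, namely the cubic B-spline
$$
\eta(x)=\frac16\sum_{j=0}^4(-1)^j\binom4j(z+jv-x_{\langle1\rangle})_+^3,\qquad[z-v,z+5v]\subseteq[0,1].\tag{7}
$$

**Theorem 4.** *Assume Conditions 1 and 2 for an additive model in Case 2. Suppose that $q\geqslant n^\delta$ and $\Lambda\leqslant n/q$. If $\eta$ is the ridge (7) with $v=n^\delta/\Lambda$, then $D(\eta)/\|\eta\|\to0$ in probability.*

These theorems show that Theorem 2 is sharp. In either (6) or (7), a number of positions of order $1/v$ give functions with disjoint supports. Let $U$ be any set of $N$ indices chosen without the responses or the position. By Bessel's inequality, the sum of $1-D_U(\eta)^2/\|\eta\|^2$ over these positions is at most $N+2^d$. If $Nv\to0$, taking expectations gives a nonrandom position at which $D_U(\eta)/\|\eta\|\to1$ in probability.

Now take $v=n^\delta/\Lambda$ and $q\geqslant n^\delta$. Then (4) fails for $N\leqslant n^{-2\delta}\Lambda$ in the full tensor-product model of Case 1 whenever $\Lambda\leqslant M$, and in the additive model of Case 2 whenever $\Lambda\leqslant n/q$. With $M=n/q$, the two ranges are
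$$
q\leqslant n^{7(d-1)/(15d-7)},\qquad q\leqslant n^{7(d-2)/(15d-14)},
$$
and both contain $q=n^{2/9}$.

Theorem 4 also separates search from sampling. Its assumptions imply $q\leqslant n^{1/2}$. Hence, if $\delta<1/(2d)$, Corollary 1 shows that every sampling rule of size $q$ misses the ridge that the best subset recovers.

The constructions in Theorems 3 and 4 use the position of the feature, and we give no efficient algorithm for the second. We do not know the sharp exponent for unrestricted selection in models with interactions. Thin-plate splines are outside the scope of our results.

## 5. Examples

### 5·1. Response slicing near a peak

Ma et al. (2015) motivated their scheme by functions with sharp peaks. When the peak stands well above the noise, slicing attains the bound of Case 1 with $M\asymp1/v$, without knowing the position.

**Corollary 2.** *Assume Conditions 1 and 2 for a full tensor-product model with $d\geqslant2$ and Gaussian errors. Let $v=n^{-a}$ and $q=\lfloor n^b\rfloor$, where $a,b>0$ and $a+b<1$. Let $\eta$ be the peak (6), put $y_0=2\sigma(\log n)^{1/2}$, and suppose that $H/y_0\to\infty$. Form $S$ by drawing $q$ observations without replacement from each of the slices $\{y\leqslant y_0\}$ and $\{y>y_0\}$. Then, in probability,*
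$$
\frac{D_S(\eta)}{\|\eta\|}\to\begin{cases}1,&b<7a(d-1)/(8d),\\0,&b>7a(d-1)/(8d).\end{cases}
$$

For $d=2$, slicing thus needs about $v^{-7/16}$ basis functions, whereas a rule that ignores the responses needs at least order $v^{-1}$ at some position. If centres could lie anywhere, a number independent of $v$ would give any fixed relative accuracy, as § A·4 shows. The polynomial cost of slicing therefore arises only because its centres are sampled observations.

### 5·2. Functions with jumps

Two of the test functions of Ma et al. (2015) have a step function as a main effect.

**Corollary 3.** *In the setting of Theorem 1, let $\eta$ be fixed. Suppose that its integral over $x_{\langle2\rangle},\ldots,x_{\langle d\rangle}$ is a nonconstant step function with finitely many jumps. Then $D(\eta)^2\geqslant n^{-\delta}/\Lambda$ with high probability.*

For such a function, every estimator built on a sampling rule of size $q$ has squared error at least $n^{-\delta}q^{-8/7}(q/n)^{1/d}$. With four predictors, a squared error of order $n^{-2/3}$ requires $q\geqslant n^{7/15-o(1)}$, even if there is only one jump and its location is known.

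## Appendix

### A·1. Preliminaries

Constants $C$ do not depend on $n$, and $\|\cdot\|_2$ is the Lebesgue $L_2$ norm, which is equivalent to $\|\cdot\|$. The Fourier series $-k_4(|s-t|)=\sum_{\nu\ne0}(2\pi\nu)^{-4}\exp\{2\pi\mathrm i\nu(s-t)\}$ gives, for $\phi\in C_c^\infty(0,1)$,
$$
\int\rho_2(s,t)\phi^{(4)}(s)\,\mathrm ds=\phi(t)-\int\phi.\tag{A1}
$$
The corresponding integrals for $\rho_0$ and $\rho_1$ vanish. Since $\rho_1$ and $\rho_2$ integrate to zero in either argument, every function (3) satisfies
$$
\int_{\mathcal X}g(x)\phi^{(4)}(x_{\langle l\rangle})\,\mathrm dx=\theta_l\sum_{i\in S}c_i\Big\{\phi(x_{il})-\int\phi\Big\}.\tag{A2}
$$

For $I\subseteq\{1,\ldots,d\}$ let $\partial_I^k=\prod_{l\in I}\partial_l^k$. The norm $|h|_k=(\sum_I\|\partial_I^kh\|_2^2)^{1/2}$ is that of the $d$-fold tensor product of $H^k[0,1]$.

**Lemma A1.** *For $k\in\{2,4\}$ and $t\geqslant2$,*
$$
\|h\|_\infty^2\leqslant C\kappa(t)(\|h\|_2^2+t^{-2k}|h|_k^2),\qquad\kappa(t)=t(\log t)^{d-1}.
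$$

*Proof.* Higher-order reflection followed by a smooth cut-off extends functions on $[0,1]$ to functions of period 3, boundedly in both $L_2$ and $H^k$. Apply this extension in each variable, and apply the Cauchy–Schwarz inequality to the Fourier series. It remains to bound
$$
\sum_{\nu\in\mathbb Z^d}\Big\{1+t^{-2k}\prod_l(1+|\nu_l|)^{2k}\Big\}^{-1}.
$$
There are $O\{\kappa(2^jt)\}$ vectors with $\prod_l(1+|\nu_l|)\leqslant2^jt$, so the sum is at most $C\sum_{j\geqslant0}2^{-2kj}\kappa(2^jt)\leqslant C\kappa(t)$. ∎

The next statement is Lemma 1 of Oliveira (2010), in its Hilbert space form, applied to the representers of point evaluation.

**Lemma A2.** *Let $z_1,\ldots,z_N$ be independent and identically distributed. Suppose that every $h$ in a separable Hilbert space of continuous functions satisfies $E\{h(z_1)^2\}\leqslant\|h\|_*^2$ and $\|h\|_\infty^2\leqslant\kappa\|h\|_*^2$. With probability at least $1-4N^2\exp\{-N/(80\kappa)\}$, every such $h$ satisfies*
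$$
\Big|\frac1N\sum_{j=1}^Nh(z_j)^2-E\{h(z_1)^2\}\Big|\leqslant\frac12\|h\|_*^2.
$$

**Lemma A3.** *Let $g$ have the form (3), and fix $l$ and $G\geqslant1$. Suppose that the values $x_{il}$, for $i$ in a set $I\subseteq S$, are at least $1/G$ from one another and from $\{0,1\}$. Let $I'$ consist of the $j\in S\setminus I$ for which $x_{jl}$ is within $1/(2G)$ of one of these values. Then*
$$
\sum_{i\in I}|c_i|\leqslant\sum_{j\in I'}|c_j|+\Delta,\qquad\Delta=C|S|^{1/2}G^{7/2}\|g\|.
$$

*Proof.* Fix $\psi\in C_c^\infty(-1/2,1/2)$ with $\psi(0)=1$, $|\psi|\leqslant1$ and $\int\psi=0$. Use (A2) with $\phi(s)=\sum_{i\in I}\operatorname{sign}(c_i)\psi\{G(s-x_{il})\}$. The summands have disjoint supports, so $|\phi|\leqslant1$ and $\|\phi^{(4)}\|_2\leqslant C|I|^{1/2}G^{7/2}$. ∎

### A·2. Proof of Theorem 1

Put $\gamma=\delta/5$. We first show that, with high probability, every function (3) with admissible $S$ satisfies
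$$
\|c\|_1\leqslant Cn^{4\gamma}\Lambda^{7/2}\|g\|.\tag{A3}
$$

*Step* 1: *elimination in Case* 1. Let $G=\lceil n^\gamma qM^{1/d}\rceil$, and assign observation $i$ to the cell $a(i)$ with coordinates $a_l(i)=\lceil Gx_{il}\rceil$. Say that $i$ is $l$-blocked by a set $T$ if $a_l(i)\in\{1,G\}$ or if $|a_l(i)-a_l(j)|\leqslant1$ for some $j\in T\setminus\{i\}$. Put $S_0=S^\pi$, and let $S_{k+1}$ consist of the elements of $S_k$ that are $l$-blocked by $S_k$ for every $l$.

We may take $S=S_0$ in (3). Let $b_k=\sum_{i\in S_0\setminus S_k}|c_i|$. Apply Lemma A3 to the elements of $S_k$ that are not $l$-blocked by $S_k$. The corresponding set $I'$ lies in $S_0\setminus S_k$, so
$$
b_{k+1}\leqslant b_k+d(b_k+\Delta).
$$
If $S_L$ is empty, then $\|c\|_1\leqslant(d+1)^L\Delta$. Markov's inequality gives $|S_0|\leqslant n^\gamma q$ with high probability. Thus (A3) follows once $S_L$ is shown to be empty with high probability for some constant $L$.

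*Step* 2: *a counting bound.* For $T\subseteq S_0$ and $i\in T$, call the pair $(i,l)$ free if $a_l(i)\notin\{1,G\}$ and $|a_l(i)-a_l(j)|>2$ for all other $j\in T$. Let $\chi(T)$ be the number of free pairs with $l\leqslant2$. We claim that, for fixed $s$ and $k$,
$$
E\,\#\{T\subseteq S_1:|T|=s,\ \chi(T)\leqslant k\}\leqslant C_sG^{k/2}n^{-\gamma s}.\tag{A4}
$$

Put $p(a)=n\operatorname{pr}\{1\in S_0,\ a(1)=a\}$. Then $\sum_ap(a)\leqslant q$ and $p(a)\leqslant AqMG^{-d}$. Writing $|\cdot|$ for the Euclidean norm of an array, we obtain
$$
|p|\,q^{(d-2)/2}\leqslant(Aq^dMG^{-d})^{1/2}\leqslant Cn^{-\gamma}.\tag{A5}
$$

Fix $s$ indices, forming $T$, and condition on their being retained with cells $a^1,\ldots,a^s$. This event has probability $n^{-s}\prod_ip(a^i)$. If $T\subseteq S_1$, every free pair with $l\geqslant3$ is blocked by a retained observation outside $T$. Choose one blocker for each such pair, and group the pairs by their blockers. Pairs in the same group have different values of $l$, by the definition of a free pair.

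For a group $W$, let $p_W$ be the sum of $p(a)$ over the cells with $|a_l-a_l^i|\leqslant1$ for all $(i,l)\in W$. For a given grouping, distinct blockers exist with probability at most $\prod_W\min(1,p_W)$; this is a union bound applied to the groups with $p_W<1$. As an array in the variables $a_l^i$, $(i,l)\in W$, the factor $\min(1,p_W)$ has squared norm at most $\sum p_W\leqslant3^dq$. There are at most $(d-2)s$ groups.

We now sum over the cells. In each coordinate, join two of the $s$ points if their cells differ by at most 2. Record the connected components, the differences within components, and which singleton components lie in $\{1,G\}$. The numbers of records and groupings are bounded in terms of $s$ and $d$. Given a record, the cells are determined by one variable in $\{1,\ldots,G\}$ for each component.

The variable of a component with two or more points occurs in at least two factors $p(a^i)$. The variable of a singleton occurs in one such factor, and in one of the following further factors:

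- the indicator of $\{1,G\}$, of norm $2^{1/2}$, if the pair is not free;
- an array $\min(1,p_W)$, if the pair is free and $l\geqslant3$;
- the constant 1, of norm $G^{1/2}$, if the pair is free and $l\leqslant2$.

If every variable occurs in at least two of the nonnegative arrays $F_j$, then $\sum\prod_jF_j\leqslant\prod_j|F_j|$. This form of the inequality of Finner (1992) follows by applying the Cauchy–Schwarz inequality to one variable at a time. Our sum is therefore at most $C_s|p|^sq^{(d-2)s/2}G^{k/2}$, and (A5) gives (A4).

*Step* 3: *alternating walks.* We use walks of the kind introduced by Diliberto & Straus (1951). Suppose that $i_0\in S_L$, where $L\geqslant2$. Put $l_j=1$ for even $j$ and $l_j=2$ for odd $j$. Moving outwards from $j=0$ in both directions, choose $i_j\in S_{L-|j|}$ so that $i_j\ne i_{j+1}$ and their cells differ by at most 1 in coordinate $l_j$. Stop in a direction when $|j|=L-1$, or when the coordinate needed for the next move lies in cell 1 or $G$. The definition of $S_k$ guarantees that all other moves are possible. Every point of the walk lies in $S_1$.

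Suppose first that the points are distinct, and let $T$ be the set of all of them. Then $|T|<2L$, and either $\chi(T)=0$, or $\chi(T)\leqslant2$ and $|T|\geqslant L$.

Otherwise choose $j<k$ with $i_j=i_k$ and $k-j$ minimal. If $k-j$ is even, then $T=\{i_j,\ldots,i_{k-1}\}$ has $\chi(T)=0$. If $k-j$ is odd, then $i_{j+1}$ and $i_{k-1}$ are distinct and their cells differ by at most 2 in coordinate $l_j=l_{k-1}$. In that event $T=\{i_{j+1},\ldots,i_{k-1}\}$ has $\chi(T)=0$.

By (A4), $\operatorname{pr}(S_L\ne\emptyset)\leqslant C(n^{-\gamma}+Gn^{-\gamma L})$. Since $G\leqslant2n^{1+\gamma}$, this tends to zero for $L>1+1/\gamma$. Hence (A3) holds in Case 1.

*Step* 4: *Case* 2. We adapt the expander argument of Berinde et al. (2008). Let $G=\lceil n^\gamma q(n/q)^{2/d}\rceil$, and fix $\alpha\in[1/3,1/2)$ with $1-2\alpha<\gamma$. Then $\alpha d\geqslant1$.

In each coordinate, $s\leqslant q$ points divide $[0,1]$ into $s+1$ gaps. Call a gap short if its length is below $1/G$; for large $n$ they cannot all be short. For uniform points, any $k\leqslant s$ specified gaps have joint density at most $s^k$, so they are all short with probability at most $(s/G)^k$. The probability that some set of $s\leqslant q$ observations has at least $\alpha ds$ short gaps in total is therefore at most
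$$
\sum_{s\leqslant q}\binom nsA^s2^{d(s+1)}(s/G)^{\alpha ds}
\leqslant\sum_{s\geqslant1}\{C(n/q)(q/G)^{\alpha d}\}^s
\leqslant\sum_{s\geqslant1}(Cn^{1-2\alpha-\gamma})^s=o(1).
$$

Suppose that no such set exists, and order $S$ by decreasing $|c_i|$. Call $(i,l)$ a collision if $x_{il}$ is less than $1/G$ from $\{0,1\}$ or from the $l$th coordinate of an earlier point. As points are inserted, the number of short gaps never falls, and each collision raises it. The first $s$ points thus have at most $\alpha ds$ collisions. Summation by parts shows that the sum $Z$ of $|c_i|$ over all collisions $(i,l)$ is at most $\alpha d\|c\|_1$.

Apply Lemma A3 to the points without a collision in coordinate $l$, and sum over $l$. This gives $d\|c\|_1-Z\leqslant Z+d\Delta$. Hence $\|c\|_1\leqslant\Delta/(1-2\alpha)$, which implies (A3).

*Step* 5: *introducing $\eta$.* Let $\omega_n$ be the probability that the conclusion of Theorem 1 fails, and take two independent copies of the experiment. With probability $\omega_n^2$, both contain a violating function, say $g$ and $g'$. Then
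$$
\|c\|_1+\|c'\|_1>n^\delta\Lambda^{7/2}(\|g-\eta\|+\|g'-\eta\|)\geqslant n^\delta\Lambda^{7/2}\|g-g'\|.
$$
The function $g-g'$ has coefficient vector $(c,-c')$. It is admissible for the pooled sample, with $(n,q)$ replaced by $(2n,2q)$ and with the same $M$. Since $4\gamma<\delta$, it violates (A3) for that sample when $n$ is large. Thus $\omega_n^2\to0$. ∎

### A·3. Proofs of Theorem 2 and Corollary 1

Put $t=n^{\delta/2}\Lambda$, $\lambda=t^{-4}$ and $\|h\|_\lambda^2=\|h\|^2+\lambda J(h)$. For $h\in\mathcal H$ we have $|h|_2^2\leqslant C\{\|h\|^2+J(h)\}$, because $\mathcal N_J$ is finite-dimensional. Lemma A1 gives
$$
\|h\|_\infty^2\leqslant C\kappa(t)\|h\|_\lambda^2.\tag{A6}
$$
Let $P$ be the projection of $\mathcal H$ onto $\mathcal H_J$. The complementary projection is the tensor product of the maps $h\mapsto\int h+\{h(1)-h(0)\}k_1$, so $\|Ph\|_\infty\leqslant C\|h\|_\infty$.

For $f\in L_2$, let $f_\lambda$ minimize $\|h-f\|^2+\lambda J(h)$ over $\mathcal H$. Equivalently, $\langle f_\lambda,h\rangle_\lambda=\langle f,h\rangle$ for all $h\in\mathcal H$. The map $f\mapsto f_\lambda$ is linear and fixes $\mathcal N_J$. It also satisfies $\|f-f_\lambda\|\leqslant\|f\|$ and $\|f_\lambda\|_\lambda\leqslant\|f\|$.

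For $f=R_J(z,\cdot)$ we have $\langle f-f_\lambda,h\rangle_\lambda=\lambda(Ph)(z)$. Hence $\|f-f_\lambda\|\leqslant C\lambda\kappa(t)^{1/2}$ by (A6). Write $B=\|\eta-\eta_\lambda\|$. For every function (3), the decomposition $\eta=(\eta-g)+g$ now gives
$$
B\leqslant\|\eta-g\|+Ct^{-7/2}(\log t)^{(d-1)/2}\|c\|_1.
$$
By Theorem 1, with high probability,
$$
B\leqslant(1+n^{-\delta/2})D(\eta).\tag{A7}
$$

If $\eta$ vanishes outside a set of volume $v$, then (A6) bounds the norm of $\eta_\lambda$ on that set by $C\{v\kappa(t)\}^{1/2}\|\eta\|$. Under the assumption of Corollary 1, this gives $B\geqslant\{1-o(1)\}\|\eta\|$. The corollary follows from (A7) and $D(\eta)\leqslant\|\eta\|$.

To pass to the uniform sample we use the projection argument of Gu & Kim (2002). Put $\lambda'=n^{-\delta}\lambda$, which corresponds to $t'=n^{3\delta/4}\Lambda$. Apply Lemma A2 with the norm $\|\cdot\|_{\lambda'}$. With high probability, every $h\in\mathcal H$ that vanishes at the points indexed by $U$ satisfies $\|h\|^2\leqslant\lambda'J(h)$.

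Let $h_0$ be the component of $P\eta_\lambda$ that is $J$-orthogonal to the functions $R_J(x_i,\cdot)$, $i\in U$. It vanishes at these points, and $\eta_\lambda-h_0\in\mathcal H_U$. Moreover,
$$
\lambda J(h_0)=\lambda J(\eta_\lambda,h_0)=\langle\eta-\eta_\lambda,h_0\rangle\leqslant B\{\lambda'J(h_0)\}^{1/2}.
$$
Thus $\|h_0\|_\lambda^2\leqslant2n^{-\delta}B^2$, which with (A7) proves (4).

Finally, put $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2+\lambda J(h)$. By Lemma A2, with high probability this lies between $\|h\|_\lambda^2/2$ and $3\|h\|_\lambda^2/2$ for all $h\in\mathcal H$. The full smoothing spline $\hat\eta$ satisfies
$$
\langle\hat\eta-\eta_\lambda,h\rangle_n=\frac1n\sum_{i=1}^n\{y_i-\eta_\lambda(x_i)\}h(x_i)-\langle\eta-\eta_\lambda,h\rangle.
$$
The right side is a centred average of independent linear functionals. By (A6), its squared dual norm has expectation at most $C\kappa(t)(\sigma^2+B^2)/n$. Since $\hat\eta_U$ is the $\|\cdot\|_n$-projection of $\hat\eta$ onto $\mathcal H_U$,
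$$
\|\hat\eta_U-\eta_\lambda\|_n\leqslant\|\hat\eta-\eta_\lambda\|_n+\|h_0\|_n=O_p\big[(\sigma+B)\{\kappa(t)/n\}^{1/2}+n^{-\delta/2}B\big].
$$
As $\kappa(t)=o(N)$ and $N\leqslant n$, this and (A7) prove (5). ∎

### A·4. Proof of Theorem 3

Let $\mathcal D=\partial_1^4\cdots\partial_d^4$. Approximate $\zeta$ in $L_2$ by a fixed finite combination $\phi_0$ of tensor-product cubic B-splines with equally spaced knots and supports in $(0,1)^d$. Then $\mathcal D\phi_0$ is a finite sum of point masses $\alpha_j$ at points $z_j$.

Put $\tau=c_0M^{-1/d}$, so that $\tau\leqslant c_0v^{1/d}$. Let $\phi$ be the convolution of $H\phi_0\{(\cdot-z)/v^{1/d}\}$ with the uniform distribution on $[0,\tau]^d$. Then
$$
\mathcal D\phi=Hv^{-3}\sum_j\alpha_j\tau^{-d}1_{Q_j},\qquad Q_j=z+v^{1/d}z_j+[0,\tau]^d.
$$
Choose $\phi_0$, and then a small constant $c_0$, so that $\|\phi-\eta\|\leqslant\varepsilon\|\eta\|/2$. We can also ensure that the $Q_j$ are disjoint, that their total volume is at most $1/(AM)$, and that the support of $\phi$ lies, after rescaling, in a fixed compact subset of $(0,1)^d$.

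Take $\pi=qM/n$ on $\bigcup_jQ_j$ and $\pi=0$ elsewhere. This rule has size $q$ and concentration $M$. We use only two of its properties. With high probability each $Q_j$ receives at least $q/C$ retained points. Given their number, these points are independent, with a common density that is bounded above and below after rescaling to $\mathcal X$.

Let $E_l$ denote integration over the $l$th variable. By (A1), extended by approximation,
$$
f=\theta_*^{-1}\int R_J(s,\cdot)\mathcal D\phi(s)\,\mathrm ds=\prod_{l=1}^d(1-E_l)\phi.
$$
Since $\|E_l\phi\|_2\leqslant v^{1/(2d)}\|\phi\|_2$, we have $\|f-\phi\|=o(\|\eta\|)$. Omitting the convolution gives the approximation by boundedly many free centres mentioned in § 5·1.

It remains to approximate $f$. Its Lebesgue distance from $\mathcal H_{S^\pi}$ equals $\int fr$ for some $r$ orthogonal to that space with $\|r\|_2\leqslant1$. Put $h(s)=\int R_J(s,x)r(x)\,\mathrm dx$. Then $h$ vanishes at all retained points. Also $|h|_4\leqslant C$, because each $\rho_k$ maps $L_2[0,1]$ boundedly into $H^4[0,1]$.

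Let $\tilde h$ be the restriction of $h$ to $Q_j$, rescaled to $\mathcal X$. For nonempty $I$, Sobolev embedding in the variables outside $I$ gives
$$
\|\partial_I^4\tilde h\|_2^2\leqslant\tau^{7|I|}\sup_{x_{I^c}}\int|\partial_I^4h|^2\,\mathrm dx_I\leqslant C\tau^7.
$$
Put $t=qn^{-\delta/2}$. Apply Lemmas A1 and A2 to the rescaled points, taking as squared norm the mean square plus $t^{-8}|\cdot|_4^2$. With high probability,
$$
\|\tilde h\|_2^2\leqslant Ct^{-8}|\tilde h|_4^2\leqslant Ct^{-8}(\|\tilde h\|_2^2+\tau^7).
$$
Hence $\|\tilde h\|_2\leqslant Ct^{-4}\tau^{7/2}$ for every $j$. Since $\int fr=\theta_*^{-1}\int h\,\mathcal D\phi$ and $\|\eta\|\asymp Hv^{1/2}$,
$$
\frac{D_{S^\pi}(f)}{\|\eta\|}\leqslant Cv^{-7/2}t^{-4}\tau^{7/2}\leqslant Cn^{2\delta}(vq^{8/7}M^{1/d})^{-7/2}\leqslant Cn^{-3\delta/2}.\qquad∎
$$

### A·5. Proof of Theorem 4

Basis functions placed on the ridge reproduce it in the first coordinate, but create unwanted main effects in the others. We cancel these with signed sets of observations whose coordinates nearly coincide in pairs. Such sets are signed versions of even covers in hypergraphs, for which the same scale $q(n/q)^{2/d}$ arises (Guruswami et al., 2022).

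We use Theorem 1.6 of Frankston et al. (2021), which states the following. Let $\mathcal E$ be drawn uniformly from a finite list of $\ell$-element subsets of a finite set $\Omega$, with repetitions allowed. Suppose that $\operatorname{pr}(W\subseteq\mathcal E)\leqslant p^{|W|}$ for every $W\subseteq\Omega$. Then, for a universal constant $C$, a uniformly random subset of $\Omega$ of size $Cp|\Omega|\log\ell$ contains a member of the list with probability tending to one as $\ell\to\infty$.

Write $[G]=\{1,\ldots,G\}$. For a subset of $[G]^d\times\{-1,1\}$, its $l$th margin is the vector in $\mathbb Z^G$ whose $a$th entry is the sum of the signs of the elements with $l$th coordinate $a$.

**Lemma A4.** *Fix $d\geqslant3$ and an even integer $K\geqslant2$. Let $F^+$ and $F^-$ be disjoint $m$-element subsets of $[G]$, where $m\to\infty$ and $m/G\to0$. Draw $n_1$ independent uniform elements of $\Omega=[G]^d\times\{-1,1\}$, where*
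$$
G^{d/2+1/K}m^{1-d/2}\log m=o(n_1).
$$
*With probability tending to one, some $Km$ of them have first margin $1_{F^+}-1_{F^-}$, have all other margins zero, and use each value of each coordinate at most twice.*

*Proof.* We construct a random set $\mathcal E$ with these properties. Take $m$ rows of $K$ slots, with positive signs in odd positions and negative signs in even positions. In coordinate 1, give the first slots of the rows the values in $F^+$ and the last slots the values in $F^-$, in a fixed order. Pair the remaining positions as $(2,3),(4,5),\ldots$ within each row. In coordinate 2, pair the positions as $(1,2),(3,4),\ldots$. In each further coordinate, independently, use a uniformly random perfect matching between all positive and all negative slots. In every coordinate, give the pairs distinct values uniformly at random, avoiding $F^+\cup F^-$ in coordinate 1. At least $G/2$ values are available at every draw.

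Let $W$ be a $k$-element subset of some outcome. Link its elements when they agree in coordinate 1 or 2. If $W\subseteq\mathcal E$, each component occupies a run of consecutive slots in a row, and different components meet different pairs in these two coordinates.

A component of size $j$ with no first coordinate in $F^+\cup F^-$ has at most $Km$ placements and meets $j+1$ pairs. Any other component has a forced placement. It meets $j$ pairs, or $K-1$ pairs if it fills a row. Since $2Km\leqslant G$, the probability that the first two coordinates take the required values, summed over placements, is at most $(2G^{-1+1/K})^k$.

Fix a placement and $l\geqslant3$, and suppose that $j$ pairs of elements of $W$ agree in coordinate $l$. They are matched with probability at most $(Km/2-j)!/(Km/2)!\leqslant(3/m)^j$. The $k-j$ prescribed values then occur with probability at most $(2/G)^{k-j}$. As $j\leqslant k/2$, the product is at most $3^k(mG)^{-k/2}$.

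Thus $\operatorname{pr}(W\subseteq\mathcal E)\leqslant p^k$ with $p=CG^{-1+1/K}(mG)^{1-d/2}$. The number $Cp|\Omega|\log(Km)$ is both $o(n_1)$ and $o(|\Omega|)$. With probability tending to one the draws contain that many distinct elements, and the first such elements form a uniformly random subset. The quoted theorem applies. ∎

We now prove Theorem 4. Put
$$
\gamma=\min\{\delta/6,1/(6d)\},\qquad m=\lfloor qn^{-\gamma}\rfloor,\qquad G=\lfloor n^{-5\gamma}q(n/q)^{2/d}\rfloor,
$$
and fix an even $K\geqslant1/\gamma$. Since $n^\delta\leqslant q\leqslant n^{1/2}$, we have $m\to\infty$, $q/G\to0$ and $G\leqslant n$. By Condition 1, $f_X$ is a mixture that gives weight $1/A$ to the uniform density. With high probability we therefore have two independent pools of at least $n/(4A)$ uniform observations each.

*Step* 1: *reduction to a grid.* Let $s_a=(a-1)/G$, and for $\nu\in\mathbb R^G$ put $\rho[\nu]=\sum_a\nu_a\rho_2(s_a,\cdot)$. For $s\in[s_a,s_a+1/G)$, let $w(s)\in\mathbb R^G$ hold the cubic Lagrange weights at $s$ for four consecutive nodes that include $s_a$. These weights sum to one, and differ from the $a$th unit vector by $O(G|s-s_a|)$.

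By (A1),
$$
\rho_2(s,t)=(s-t)_+^3/6-s^4/24+\text{a polynomial of degree at most three in }s.\tag{A8}
$$
Hence $\rho_2(s,\cdot)-\rho[w(s)]$ is a constant plus a function that is bounded by $CG^{-3}$ and supported within $4/G$ of $s$. Consider at most $q$ points, with $|c_i|\leqslant b$ and with at most $k$ of the values $x_{il}$ in any grid interval. After a constant has been removed,
$$
\Big\|\sum_ic_i\rho_2(x_{il},\cdot)-\rho\Big[\sum_ic_iw(x_{il})\Big]\Big\|_2\leqslant Cb(kq)^{1/2}G^{-7/2}.\tag{A9}
$$
Constants are absorbed in $\mathcal N_J$ from now on.

*Step* 2: *a first approximation.* From the first pool take $m$ observations in each of the five slabs $|x_{\langle1\rangle}-z-jv|\leqslant n^{-\delta/2}v$ $(j=0,\ldots,4)$, selecting by the first coordinate only. This is possible with high probability, because $n^{1-\delta/2}v\geqslant n^{\delta/2}q$.

Arrange them in $m$ groups with one point from each slab. In a group with first coordinates $t_0,\ldots,t_4$, the weights $24v^4/\prod_{k\ne j}(t_j-t_k)$ annihilate cubics and tend uniformly to $(-1)^j\binom4j$. Use these weights, divided by $\theta_1m$, as coefficients. By (A8), the resulting first main effect differs from $\eta$ by $o(v^3)$ on $[z-v,z+5v]$ and vanishes elsewhere.

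The other coordinates are independent and uniform. Since $5m\leqslant G\leqslant n$, with high probability no grid interval contains more than $\log n$ of them in any one coordinate. By (A9), we have a function of the form (3) satisfying
$$
g(x)=\eta(x)+\sum_{l=1}^d\theta_l\,\rho[\nu_l](x_{\langle l\rangle})+r(x).\tag{A10}
$$
Each $\nu_l$ sums to zero and has at most $20m$ nonzero entries, all bounded by $b_0=C(\log n)/m$. Also $\|r\|\leqslant o(v^{7/2})+Cb_0q^{1/2}G^{-7/2}$.

*Step* 3: *a supply of corrections.* In the second pool, keep the observations all of whose coordinates lie in $\bigcup_a[s_a,s_a+n^{-\gamma}/G]$, and attach independent random signs. Their node indices and signs are independent uniform elements of $\Omega$. With high probability they fill $\lfloor n^\gamma\rfloor$ batches of size $n_1=\lfloor n^{1-\gamma(d+2)}\rfloor$. As $d\geqslant3$,
$$
G^{d/2+1/K}m^{1-d/2}\log n\leqslant Cn^{1-2\gamma d}\log n=o(n_1).
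$$
Lemma A4 therefore applies to a fresh batch, with any coordinate in the role of the first, for sets $F^\pm$ of any common size between $m$ and $q$. Each attempt succeeds with probability at least $1/2$ for large $n$. We shall make $O(\log n)$ successive requests, so with high probability all can be met.

*Step* 4: *contraction.* Suppose that in (A10) each $\nu_l$ sums to zero and has at most $m'$ nonzero entries, all bounded by $b$, where $m\leqslant m'\leqslant q/(2K)$. With $k_0=\lceil\log_2n\rceil$, we can write
$$
\nu_l=\sum_{k=0}^{k_0}b2^{-k}\mu_{lk}+\nu_l'.
$$
Here every vector sums to zero and is supported in the support of $\nu_l$, the $\mu_{lk}$ have entries in $\{0,\pm1\}$, and the entries of $\nu_l'$ are bounded by $b/n$. To see this, round $2^{k_0}\nu_l/b$ entrywise up or down to an integer vector with sum zero. Its odd entries are even in number. Subtract 1 from half of them, add 1 to the rest, divide the vector by two, and repeat.

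Each $\mu_{lk}$ is a difference of two vectors $1_{F^+}-1_{F^-}$ with disjoint sets and $m\leqslant|F^+|=|F^-|\leqslant2m'$; add and subtract such a vector on $2m$ unused nodes. Realize each of these margins by Step 3, and subtract from $g$ the corresponding basis functions with coefficients $\pm b2^{-k}$.

For the points used, $w(x_{il})$ differs from a unit vector by $O(n^{-\gamma})$, and each signed set uses a node at most twice. Thus (A10) holds again. The new vectors sum to zero and have at most $Cm'\log n$ nonzero entries, all bounded by $Cbn^{-\gamma}$. We have added at most $Cm'\log n$ observations. By (A9), $\|r\|$ has grown by at most $Cbq^{1/2}G^{-7/2}$.

Perform this step $\lceil5/\gamma\rceil$ times. The support sizes and the total number of observations are at most $m(\log n)^C=o(q)$, so every repetition is legitimate and the final set is admissible. The final vectors have entries at most $Cb_0n^{-5}$ and contribute at most $Cb_0G^{-4}$ to the norm. Therefore
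$$
\|g-\eta\|\leqslant o(v^{7/2})+Cb_0q^{1/2}G^{-7/2}\leqslant o(v^{7/2})+Cn^{19\gamma}\Lambda^{-7/2}=o(v^{7/2}),
$$
because $19\gamma<7\delta/2$. Since $\|\eta\|\asymp v^{7/2}$, the theorem follows. ∎

### A·6. Proofs of Corollaries 2 and 3

For Corollary 2, note that $\operatorname{pr}(\epsilon_1>y_0)\leqslant n^{-2}$. Also $\operatorname{pr}(y>y_0\mid x)\to1$ uniformly when $(x-z)/v^{1/d}$ lies in a compact subset of $(0,1)^d$. The lower and upper slices therefore have probabilities $p_0\to1$ and $p_1\asymp v$.

Realize the scheme by taking the $q$ smallest labels $u_i$ in each slice. Define rules $\pi^\pm=2^{\pm1}q/(np_k)$ on slice $k$; these are below one for large $n$ because $a+b<1$. Binomial concentration gives $S^{\pi^-}\subseteq S\subseteq S^{\pi^+}$ with high probability.

The rule $\pi^+$ has size $4q$ and concentration $C/v$, so its resolution satisfies $v\Lambda\asymp n^{8b/7-a(d-1)/d}$. If this exponent is negative, Corollary 1 gives the first limit.

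If it is positive, take the cubes of § A·4 with $M=1/v$ and a sufficiently small $\delta$. On these cubes $E(\pi^-\mid x)\asymp q/(nv)$, so $\pi^-$ has the two properties used in that proof. Hence $D_S(\eta)\leqslant\varepsilon\|\eta\|$ with high probability for every $\varepsilon>0$. ∎

For Corollary 3, let $s_0$ be a jump point. Fix $\psi\in C_c^\infty(-1,1)$ with $\psi'''(0)\ne0$, and put $\phi(s)=\psi\{C_0\Lambda(s-s_0)\}$. Choose the constant $C_0$ so that the support lies in $(0,1)$ and contains no other jump. Then $|\int\eta(x)\phi^{(4)}(x_{\langle1\rangle})\,\mathrm dx|\asymp\Lambda^3$. By (A2) and Theorem 1 with $\delta/3$ in place of $\delta$, with high probability every admissible $g$ satisfies
$$
\Lambda^3\leqslant C\|c\|_1+C\Lambda^{7/2}\|g-\eta\|\leqslant Cn^{\delta/3}\Lambda^{7/2}\|g-\eta\|.
$$
This gives the stated bound for large $n$. ∎

## References

Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. *Proc. Mach. Learn. Res.* **30**, 185–209.

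Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H. & Strauss, M. J. (2008). Combining geometry and combinatorics: A unified approach to sparse signal recovery. In *Proc. 46th Allerton Conf. Commun. Control Comp.*, pp. 798–805.

Cesa-Bianchi, N., Mansour, Y. & Shamir, O. (2015). On the complexity of learning with kernels. *Proc. Mach. Learn. Res.* **40**, 297–325.

DeVore, R. & Ron, A. (2010). Approximation using scattered shifts of a multivariate function. *Trans. Am. Math. Soc.* **362**, 6205–29.

Diliberto, S. P. & Straus, E. G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. *Pac. J. Math.* **1**, 195–210.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Prob.* **20**, 1893–901.

Frankston, K., Kahn, J., Narayanan, B. & Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Ann. Math.* **194**, 475–95.

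Gu, C. (2013). *Smoothing Spline ANOVA Models*. New York: Springer, 2nd ed.

Gu, C. & Kim, Y.-J. (2002). Penalized likelihood regression: General formulation and efficient approximation. *Can. J. Statist.* **30**, 619–28.

Guruswami, V., Kothari, P. K. & Manohar, P. (2022). Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. In *Proc. 54th ACM Symp. Theory Comp.*, pp. 678–89.

Luo, Z. & Wahba, G. (1997). Hybrid adaptive splines. *J. Am. Statist. Assoc.* **92**, 107–16.

Ma, P., Huang, J. Z. & Zhang, N. (2015). Efficient computation of smoothing splines via adaptive basis sampling. *Biometrika* **102**, 631–45.

Makovoz, Y. (1996). Random approximants and neural networks. *J. Approx. Theory* **85**, 98–109.

Meng, C., Zhang, X., Zhang, J., Zhong, W. & Ma, P. (2020). More efficient approximation of smoothing splines via space-filling basis selection. *Biometrika* **107**, 723–35.

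Narcowich, F. J., Ward, J. D. & Wendland, H. (2006). Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.* **24**, 175–86.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Prob.* **15**, 203–12.

Rudi, A., Camoriano, R. & Rosasco, L. (2015). Less is more: Nyström computational regularization. *Adv. Neural Info. Proces. Syst.* **28**, 1657–65.

Siegel, J. W. & Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Info. Theory* **68**, 3354–61.

Wenzel, T. (2026). Sharp inverse statements for kernel approximation: Superconvergence and saturation. arXiv:2601.01808.

Wenzel, T., Santin, G. & Haasdonk, B. (2023). Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constr. Approx.* **57**, 45–74.
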